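# The Exact Uniform Approximation Error of k-MIP Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-Maximum Inner Product (k-MIP) attention, each query attends to its $k$ highest-scoring keys only. Transformers built from this mechanism are known to be universal approximators in $L^p$ for $p<\infty$, with two heads of size one and four hidden neurons per block. We determine their worst-case error in the same model: $N>k$ tokens, unbounded depth, exact arithmetic, no normalisation and no additional embedding coordinates. For every continuous target on a compact set, the best uniform error is the maximum of two quantities. One measures how much the target depends on token multiplicities above $k$. The other measures how well a token-wise residual network fits it on constant sequences. A single head of size one approaches this optimum, however ties are broken.

It follows that one head and one hidden neuron per block approximate equivariant targets uniformly on compact sets in which no token occurs more than $k$ times. They also suffice for arbitrary continuous functions on a compact set of graphs, given the adjacency rows and a positional matrix. Neither statement holds for full attention with any fixed block size. When $k$ and the token dimension are at least two, we also find the best $L^\infty$ error for equivariant targets on a cube. It tends to zero as the MLP widens.

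# 1 | Introduction

k-MIP attention lets graph Transformers scale to large graphs by keeping $k$ keys per query. Its theoretical justification is a universal approximation theorem of De Schouwer [1, Theorems 17 and 20], which was later formulated as approximation of full-attention Transformers [2, Theorem 2]. The proof in [1] observes that a top-$k$ softmax tends to a hardmax, and then reuses the construction of Yun et al. [3].

These guarantees bound an integral of the error. They allow large errors on small sets, and they say nothing about null sets. For graph learning this is a real restriction, since both the unweighted adjacency matrices and the inputs with repeated node features are null sets. Uniform guarantees exist for other Transformer models, but the constructions we know of add embedding coordinates, which the model of [1] does not have.

In this paper, we compute the best uniform error of that model. Our main tool is the discontinuity of the top-$k$ operation. When a scalar query changes sign, the selection jumps from the $k$ largest keys to the $k$ smallest. We use this jump to move all tokens off the boundaries of a quantisation grid.

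Our contributions, all for $1\le k<N$ and unbounded depth, are the following.

- We give a formula for the best uniform error of k-MIP Transformers, valid for every continuous target, compact domain and block size (Theorem 5).
- We settle the endpoint $p=\infty$ of [1, Theorem 17] on cubes, provided that $k$ and the token dimension are at least two (Theorem 7).
- We reduce the block in the $L^p$ theorem to one head of size one and one neuron (Corollary 8). With the same block, we upgrade the graph theorem to uniform approximation on compact sets (Corollary 9).
- We show that every full-attention Transformer can be approximated uniformly on compact sets if and only if $N\le 2k$ (Corollary 10).

A complementary lower bound (Proposition 11) shows that full attention with a fixed block size does not share the uniform guarantees of the one-neuron block.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states and discusses the results, with all proofs collected in Section 4.4. Section 5 concludes.

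# 2 | Background

## 2.1 Expressive Power of Transformers

Top-$k$ attention goes back to Zhao et al. [4]. The $L^p$ theory of Transformers begins with [3], whose proof quantises the input, gives each token a code for its context, and memorises the outputs. We keep these three stages. For softmax attention, later work obtained $L^p$ universality with a single head [5, 6].

Uniform approximation has been proved with enlarged embeddings, for equivariant targets [7], for hardmax attention [8], and for positional Transformers with fixed masks [9]. The last of these uses an embedding dimension of more than twice the token dimension. In the other direction, Ding [10] proves lower bounds for top-$k$ attention with bounded depth and bounded state size. To our knowledge, the uniform closure of the k-MIP model has not been described before.

## 2.2 Narrow Networks

Narrow networks with continuous activations meet topological obstructions to uniform approximation [11, 12, 13]. Park et al. [14] and Cai [15] showed that a step or floor activation reduces the width required, because it quantises exactly. We borrow this idea. The difficulty here is that attention supplies no step function: the size of its jump depends on the other tokens, and at the jump itself all scores are tied.

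Residual networks with one neuron per block are studied in [16, 17]. Our interpolation lemma uses the familiar device of moving one point at a time with a half-space, as in [18].

## 2.3 Counting

Max aggregation is known to forget multiplicities [19], and graph Transformers have been described by logics with global counting [20]. One of our two error terms is the top-$k$ form of this phenomenon. The main work lies in showing that, away from constant sequences, nothing else is lost.

# 3 | Preliminaries

## 3.1 Notation

Throughout, $d\ge1$ and $1\le k<N$. An input $X\in\mathbb R^{N\times d}$ has rows, or *tokens*, $x_1,\dots,x_N$. We write $\|\cdot\|$ for the largest absolute entry, $Q_B=[-B,B]^{N\times d}$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. For $v\in\mathbb R^d$, the matrix $X+v$ is obtained by adding $v$ to every token.

The *diagonal* $\mathcal D$ is the set of inputs whose tokens are all equal. A map $f$ is *equivariant* if $f(PX)=Pf(X)$ for all permutation matrices $P$. Piecewise linear functions are continuous and have finitely many pieces.

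## 3.2 k-MIP Transformers

**Definition 1** (following [1]). A k-MIP head of size $m$ has matrices $W_Q,W_K,W_V\in\mathbb R^{d\times m}$ and $W_O\in\mathbb R^{m\times d}$. It forms the scores $e_{ij}=\langle x_iW_Q,x_jW_K\rangle/\sqrt m$, selects a set $K_i$ of exactly $k$ indices $j$ with the largest scores, and returns at position $i$
$$\frac{\sum_{j\in K_i}\exp(e_{ij})\,x_jW_VW_O}{\sum_{j\in K_i}\exp(e_{ij})}.$$
A block first adds the outputs of $h$ heads to its input. It then applies to every token a map
$$x\mapsto x+\mathrm{ReLU}(xW_1+b_1)W_2+b_2,\qquad W_1\in\mathbb R^{d\times r},\ W_2\in\mathbb R^{r\times d}.\tag{1}$$
The class $\mathcal T_k^{h,m,r}$ consists of all finite compositions of blocks. The class $\mathcal T_{\rm full}^{h,m,r}$ is defined in the same way with $K_i=\{1,\dots,N\}$.

When scores are tied, $K_i$ need not be unique. A *run* of $T$ on $X$ is an output produced by any admissible choices of these sets. We put
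$$\operatorname{err}_K(T,f)=\sup\{\|Y-f(X)\| : X\in K,\ Y\text{ a run of }T\text{ on }X\}.$$
An upper bound on this quantity therefore holds for every tie-breaking rule. Statements about integrals or essential suprema refer to an arbitrary measurable rule.

## 3.3 Token Networks

**Definition 2.** $\mathcal R_r$ is the class of finite compositions of maps $\mathbb R^d\to\mathbb R^d$ of the form (1).

Setting $W_O=0$ shows that a member of $\mathcal R_r$, applied to every token, belongs to $\mathcal T_k^{1,1,r}$. Padding with zeros and rescaling $W_Q$ shows that $\mathcal T_k^{1,1,r}\subseteq\mathcal T_k^{h,m,r}$.

# 4 | Theoretical Results

We first treat sequences (Section 4.1), then graphs (Section 4.2), and finally compare k-MIP attention with full attention (Section 4.3).

## 4.1 Universal Approximation on Sequences

### 4.1.1 Set-up

Let $\mathcal F_{\rm seq}$ be the class of continuous, equivariant, compactly supported maps $\mathbb R^{N\times d}\to\mathbb R^{N\times d}$. We recall the result to be improved; our proofs do not use it.

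**Theorem 3** ([1, Theorem 17]). *For $f\in\mathcal F_{\rm seq}$, $1\le p<\infty$ and $\epsilon>0$, some $T\in\mathcal T_k^{2,1,4}$ satisfies $\|T-f\|_{L^p}<\epsilon$.*

For $u\in\mathbb R^d$, define the *capped multiplicity*
$$n_u(X)=\min\{k,\ \#\{j:x_j=u\}\}.$$
Write $(X,i)\sim(X',i')$ if $x_i=x'_{i'}$ and $n_u(X)=n_u(X')$ for all $u$.

**Definition 4.** Let $K\subset\mathbb R^{N\times d}$ be nonempty and compact, and let $f:K\to\mathbb R^{N\times d}$ be continuous. The *counting defect* and the *diagonal defect* of $f$ are
$$\omega_k(f,K)=\tfrac12\sup\{\|f(X)_i-f(X')_{i'}\| : X,X'\in K,\ (X,i)\sim(X',i')\},$$
$$\beta_r(f,K)=\inf_{R\in\mathcal R_r}\ \max_{X\in K\cap\mathcal D}\ \max_i\|f(X)_i-R(x_i)\|.$$
We set $\beta_r(f,K)=0$ if $K\cap\mathcal D=\emptyset$.

If $f$ is equivariant, its rows agree on $\mathcal D$. The universal approximation theorem for one hidden layer [21] then gives $\beta_r(f,K)\to0$ as $r\to\infty$.

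### 4.1.2 Results

**Theorem 5.** *Let $1\le k<N$ and $d,h,m,r\ge1$. For every nonempty compact $K\subset\mathbb R^{N\times d}$ and every continuous $f:K\to\mathbb R^{N\times d}$,*
$$\inf_{T\in\mathcal T_k^{h,m,r}}\operatorname{err}_K(T,f)=\max\{\omega_k(f,K),\ \beta_r(f,K)\}.$$

The formula does not depend on taking the worst run. It remains true when ties are always broken by the lexicographic order of the tokens, which is an equivariant rule. It also remains true for ties broken by lowest index, if $K$ is permutation invariant and $f$ is equivariant.

**Corollary 6.** *Let $f$ be continuous and equivariant on $\mathbb R^{N\times d}$, let $K$ be compact, and let $\epsilon>0$.*

*(a) If no $X\in K$ contains the same token more than $k$ times, then $\operatorname{err}_K(T,f)<\epsilon$ for some $T\in\mathcal T_k^{1,1,1}$.*

*(b) If $N\le2k$, then $\operatorname{err}_K(T,f)<\epsilon$ for some $r$ and some $T\in\mathcal T_k^{1,1,r}$.*

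If a null set may be ignored, the counting defect disappears.

**Theorem 7.** *Let $d\ge2$, $2\le k<N$ and $B\ge1$. For every continuous equivariant $f$ on $Q_B$ and all $h,m,r\ge1$,*
$$\inf_{T\in\mathcal T_k^{h,m,r}}\|T-f\|_{L^\infty(Q_B)}=\beta_r(f,Q_B).$$
*The upper bound holds for all runs, uniformly over the inputs whose tokens have pairwise distinct first coordinates. In particular, $\bigcup_r\mathcal T_k^{1,1,r}$ approximates every such $f$ in $L^\infty(Q_B)$.*

For finite $p$, both defects disappear.

**Corollary 8.** *For all $d\ge1$ and $1\le k<N$, Theorem 3 holds with $\mathcal T_k^{1,1,1}$ in place of $\mathcal T_k^{2,1,4}$.*

### 4.1.3 Discussion

The right-hand side of Theorem 5 involves neither $h$ nor $m$, and it involves $r$ only through the diagonal. Additional heads may save depth, but they never lower the attainable error.

Theorems 5 and 7 are compatible because the network is discontinuous. It cannot distinguish $k+1$ identical tokens from $k$. Under the hypotheses of Theorem 7 it can separate tokens that differ by an arbitrarily small amount, and then count them.

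**Summary**

- The best uniform error is $\max\{\omega_k,\beta_r\}$, and one head of size one suffices to approach it.
- For equivariant targets on a cube and $d,k\ge2$, the best $L^\infty$ error is $\beta_r$.
- For $p<\infty$, one head and one neuron per block are universal.

## 4.2 Universal Approximation on Graphs

As in [1, Section 5.3], a graph with features $X$ and weighted adjacency matrix $A$ is presented as $[X\ A]+M$, where $M$ is a fixed positional matrix. The tokens now have dimension $d+N$. We take the domain to be compact, as in [3, Theorem 3], on which the $L^p$ result [1, Theorem 20] rests.

**Corollary 9.** *Let $K\subset\mathbb R^{N\times d}\times\mathbb R^{N\times N}$ be compact. There is a matrix $M$, depending only on $K$, with the following property. For every continuous $f:K\to\mathbb R^{N\times(d+N)}$ and $\epsilon>0$, some $T\in\mathcal T_k^{1,1,1}$ satisfies*
$$\|T([X\ A]+M)-f(X,A)\|<\epsilon$$
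*for all $(X,A)\in K$ and all runs.*

This covers every individual graph in $K$, including unweighted graphs and graphs with identical node features. Since the message-passing branch can be switched off, it applies to the k-MIP Graph Transformer in the same sense as [1, Theorem 20].

## 4.3 Comparison with Full Attention

The first statement strengthens the $L^p$ approximation of full-attention Transformers in [2], and shows where this strengthening stops.

**Corollary 10.** *Let $g\in\mathcal T_{\rm full}^{h,m,r}$.*

*(a) If $d,k\ge2$, then $\mathcal T_k^{1,1,r}$ approximates $g$ in $L^\infty$ on every cube.*

*(b) If $N\le2k$, then $\mathcal T_k^{1,1,r}$ approximates $g$ uniformly on every compact set.*

*(c) If $N>2k$, there is a single block in $\mathcal T_{\rm full}^{1,1,1}$ whose best uniform error on $[0,1]^{N\times d}$ by k-MIP Transformers of any block size is exactly $\frac12-\frac kN$.*

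The second statement shows that Corollaries 6(a) and 9 cannot be inherited from full attention, and that the diagonal defect cannot be dropped.

**Proposition 11.** *Let $N\ge2$.*

*(a) There are $f\in\mathcal F_{\rm seq}$ and a compact set $K$ of inputs with pairwise distinct tokens such that $\inf_{T\in\mathcal T_{\rm full}^{h,m,r}}\operatorname{err}_K(T,f)>0$ for all $h,m,r$.*

*(b) There is a continuous, compactly supported graph function, equivariant under node permutations, that no class $\mathcal T_{\rm full}^{h,m,r}$ approximates uniformly on its support, even if $M$ may vary with the approximant.*

*(c) If $d\ge2$, some $f\in\mathcal F_{\rm seq}$ has $\beta_r(f,Q_1)>0$ for every $r$.*

Thus, on the set in (a), $\mathcal T_k^{1,1,1}$ has a strictly larger uniform closure, among continuous maps, than any class $\mathcal T_{\rm full}^{h,m,r}$. Part (c) and Theorem 7 show that, for $d,k\ge2$, Theorem 3 becomes false at $p=\infty$ unless $r$ is allowed to grow.

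## 4.4 Proofs

### 4.4.1 Building Blocks

**Lemma 12.**

*(a) $\mathcal R_1$ contains all translations. It contains the maps that apply to one coordinate an increasing piecewise linear bijection, a clamp to an interval, or a fold $s\mapsto t\pm|s-t|$. It also contains the shears that add to one coordinate a piecewise linear function of another.*

*(b) On a bounded set, every linear map agrees with a member of $\mathcal R_1$.*

*(c) Let $A\subset\mathbb R^d$ be compact, let $S$ be a finite set strictly separated from $A$ by a hyperplane, and let $g:S\to\mathbb R^d$ be arbitrary. Some $\phi\in\mathcal R_1$ fixes $A$ pointwise and equals $g$ on $S$.*

*(d) For $A,S,g$ as in (c), $R\in\mathcal R_r$ and $\eta>0$, some $\phi\in\mathcal R_r$ is within $\eta$ of $R$ on $A$ and equals $g$ on $S$.*

*Proof.* (a) One neuron multiplies the slope on one side of a chosen point by any real number. This gives clamps and folds. For an increasing bijection, first set the leftmost slope with two layers, then adjust the remaining slopes from left to right. For a shear, write the function as a constant plus a combination of terms $\mathrm{ReLU}(\pm(s-t))$ and add them one at a time.

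(b) For large $b$, we have $x+\langle w,x\rangle a=x+\mathrm{ReLU}(\langle w,x\rangle+b)a-ba$ on the given set. By Gaussian elimination, every linear map is a composition of such rank-one updates.

(c) Choose a unit vector $w$ and a number $b$ such that the heights $\langle w,\cdot\rangle$ are below $b$ on $A$, and are above $b$ and pairwise distinct on $S$. For large $\lambda$, the layer $x+\lambda\,\mathrm{ReLU}(\langle w,x\rangle-b)w$ fixes $A$ and raises all points of $S$ above all targets. Now treat these points in decreasing order of height. A neuron whose threshold lies just below the highest remaining point sends that point to its target. It fixes $A$, the remaining points and all targets.

(d) Write the layers of $R$ as $x+M_t(x)$. For large $s$, we have $M_t(se_1)=su_t+c_t$ with constant vectors $u_t,c_t$. Multiply all $M_t$ by $1+\tau$, where $\tau$ is small and chosen so that every $v_t=e_1+(1+\tau)u_t$ is nonzero. This changes $R$ by at most $\eta$ on $A$.

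Before layer $t$, use (c) to move the current copy of $S$ to distinct points $se_1$ with $s$ large, while fixing the current image of $A$. The layer sends them to distinct points far out in direction $v_t$, so they are again strictly separated from the image of $A$. After the last layer, use (c) to send them to their targets. ∎

For $z\in\mathbb R^N$ and $q\in\mathbb R$, let $a_z(q)$ denote any value of
$$\frac{\sum_{j\in I}z_je^{qz_j}}{\sum_{j\in I}e^{qz_j}},\qquad I\text{ a top-}k\text{ set for the scores }qz_j.$$
Let $z^+$ and $z^-$ be the means of the $k$ largest and the $k$ smallest entries of $z$.

Let $\mu_\ell(X)$ be the mean of the $k$ largest numbers $\langle\ell,x_j\rangle$. A *broadcast* is a map $X\mapsto X+\mu_\ell(X)o$ with $\ell,o\in\mathbb R^d$. A *program of width $r$* is a finite composition of broadcasts and token-wise maps from $\mathcal R_r$. Programs are Lipschitz.

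A network *preserves order* if $x_{i1}<x_{j1}$ implies $y_{i1}<y_{j1}$ for every run $Y$ on the inputs $X$ under consideration.

**Lemma 13.**

*(a) The value $a_z(0)$ is the mean of some $k$ entries of $z$. We have $a_z(q)\ge z^+$ for $q>0$ and $a_z(q)\le z^-$ for $q<0$. If $q<q'$, then $a_z(q)\le a_z(q')$.*

*(b) Let $q,\zeta$ be affine functions on $\mathbb R^d$ with $q$ nonconstant, and put $z_j=\zeta(x_j)$. For $b\in\mathbb R$ and $o\in\mathbb R^d$, the update $x_i\mapsto x_i+(a_z(q(x_i))+b)o$ is realised in $\mathcal T_k^{1,1,1}$.*

*(c) On a bounded set, every program of width $r$ is approximated uniformly, over all runs, by $\mathcal T_k^{1,1,r}$. The approximants of a broadcast can be chosen to preserve order.*

*Proof.* (a) For $q>0$ the selected values are the $k$ largest, and for $q<0$ they are the $k$ smallest, however ties are broken. On each half-line, the derivative of $a_z$ is the variance of these values under the softmax weights, so it lies in $[0,\|z\|^2]$. The one-sided limits at $0$ are $z^\pm$. All claims follow.

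(b) Translate the tokens so that $q$ becomes linear, and use the linear part of $\zeta$ as both key and value. Adding a constant to all $z_j$ changes neither the selection nor the weights, and it adds the same constant to $a_z$. A final translation corrects all constants.

(c) On $Q_B$, apply (b) with $\zeta=\langle\ell,\cdot\rangle$ and $q(x)=\lambda(\langle e_1,x\rangle+B+1)>0$. As $\lambda\downarrow0$, this converges uniformly to the broadcast. The added term is $O(\lambda)$-Lipschitz in $x_{i1}$, so order is preserved for small $\lambda$. Since all factors of a program are Lipschitz, the approximations compose. ∎

### 4.4.2 Quantisation

Put $J_c=\mu_{e_c}+\mu_{-e_c}$ and $J=\sum_{c=1}^dJ_c$. Thus $J_c(X)=z^+-z^-$, where $z$ is column $c$ of $X$. The function $J$ is nonnegative, $2d$-Lipschitz and invariant under $X\mapsto X+v$. Because $k<N$, it vanishes exactly on $\mathcal D$.

The next lemma is the key step. It opens a gap around prescribed hyperplanes while barely moving the input.

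**Lemma 14.** *Let $B,\sigma,\eta>0$, and let $\mathcal H$ be a finite set of pairs $(c,t)$ of a column index and a real number. There are $\rho>0$ and a network in $\mathcal T_k^{1,1,1}$ that preserves order on $Q_B$, such that every run $Y$ on $X\in Q_B$ satisfies:*

*(i) $\|Y-X\|\le\eta$;*

*(ii) if $J(X)\ge\sigma$, then $|y_{ic}-t|\ge\rho$ for all $i$ and all $(c,t)\in\mathcal H$.*

*Proof.* Put $\tau=\sigma/\big(6d\binom Nk\big)$. A *pass* with parameters $(c,t,c',b)$ and size $\gamma>0$ is the update
$$x_{ic}\leftarrow x_{ic}+\gamma\big(a_z(x_{ic}-t)-b\big),\qquad z=\text{column }c'.$$
By Lemma 13, it is realisable and preserves order.

Call $(c',b)$ *good* for the current state if $z^-<b<z^+$ and $b$ is at distance at least $\tau$ from the mean of every $k$ entries of $z$. A good pass leaves $|x_{ic}-t|\ge\gamma\tau$ for every $i$. Indeed, tokens above $t$ move up by at least $\gamma\tau$, tokens below $t$ move down by at least $\gamma\tau$, and tokens exactly at $t$ move by at least $\gamma\tau$ whichever keys they select.

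Suppose $J(X)\ge\sigma$. Some column $c'$ has $z^+-z^-\ge\sigma/d$. The means of $k$ entries of this column take at most $\binom Nk$ values, ranging from $z^-$ to $z^+$. Two consecutive values therefore differ by at least $6\tau$. Hence some $b\in\tau\mathbb Z\cap[-B,B]$ lies in $(z^-,z^+)$ at distance at least $2\tau$ from all these means. The pair $(c',b)$ is then good for every state within $\tau$ of $X$.

Now perform one pass for every $(c,t)\in\mathcal H$, every $c'$ and every $b\in\tau\mathbb Z\cap[-B,B]$. Number them $1,\dots,n$, and give pass $l$ the size $\gamma_l=\gamma_0\theta^l$, where
$$C=2B+1,\qquad\theta=\min\{\tfrac12,\tfrac{\tau}{4C}\},\qquad\gamma_0=\min\{\eta,\tau,1\}/C.$$
Inductively, all states lie in $Q_{B+1}$ and pass $l$ moves entries by at most $C\gamma_l$. The total displacement is at most $\min\{\eta,\tau,1\}$, which proves (i).

If $J(X)\ge\sigma$, each $(c,t)$ has a good pass, say pass $l$. All later passes together move entries by at most $2C\theta\gamma_l\le\tau\gamma_l/2$. So (ii) holds with $\rho=\tau\gamma_n/2$. ∎

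Near the diagonal, Lemma 14 guarantees no gap. We therefore translate the other inputs into a separate region, where they can be processed independently.

**Lemma 15.** *Let $B\ge1$ and $\delta,\Delta>0$. There is $\sigma>0$ such that, for every $\eta>0$, some network in $\mathcal T_k^{1,1,1}$ preserves order on $Q_B$ and has the following property. For each run $Y$ on $X\in Q_B$, there is $\nu\in\{0,\dots,k\}$ with*
$$\|Y-(X+\nu\Delta\mathbf 1)\|\le\eta.$$
*Moreover, $J(X)\le\delta$ if $\nu=0$, and $J(X)\ge\sigma$ if $\nu\ge1$.*

*Proof.* For $\Lambda\ne1$, the map $S_\Lambda(X)=X+\Lambda J(X)e_1$ is a composition of broadcasts. By translation invariance, it suffices to add each $\Lambda J_c(X)e_1$ separately. For $c\ne1$, use one broadcast for each term of $J_c$. For $c=1$, let $z$ be the first column. First add $\alpha\mu_{e_1}e_1$, and then add $\Lambda\mu_{-e_1}e_1$, evaluated at the new state. The total shift is $\alpha(1-\Lambda)z^+-\Lambda z^-$, which equals $\Lambda J_1(X)$ for $\alpha=\Lambda/(1-\Lambda)$.

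Fix $\Lambda=\max\{2,5B/\delta\}$ and $\sigma=B/\Lambda$. The map $S_{-\Lambda}$ inverts $S_\Lambda$ and commutes with translations. Let $\eta'\le\min\{1/4,\sigma/(4d)\}$ be small.

*Step 1: open a gap.* Approximate $S_\Lambda$ within $\eta'$. Then apply Lemma 14 with the pair $(1,3B)$, threshold $\sigma/2$ and displacement $\eta'$. The result $Z$ is within $2\eta'$ of $S_\Lambda(X)$.

If $J(X)\ge\sigma$, the lemma applies and all $z_{i1}$ are at distance at least $\rho$ from $3B$. If $J(X)<\sigma$, all $z_{i1}\le2B+2\eta'\le3B-\frac12$. Taking $\rho\le\frac12$, the gap is present in both cases. Put
$$\nu=\min\{k,\ \#\{i:z_{i1}>3B\}\}.$$
Then $\nu\ge1$ forces $J(X)\ge\sigma$. Also, $\nu=0$ forces $\Lambda J(X)<5B$, so $J(X)\le\delta$.

*Step 2: translate by $\nu\Delta\mathbf 1$.* Let $D$ be large. Apply to the first coordinate an increasing piecewise linear bijection that is the identity below $3B-\rho$ and adds $D$ above $3B+\rho$. This increases $\mu_{e_1}$ by exactly $D\nu/k$. The broadcast with $\ell=e_1$ and $o=(k\Delta/D)\mathbf 1$ now adds
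$$\big(\nu\Delta+k\Delta\,\mu_{e_1}(Z)/D\big)\mathbf 1=\big(\nu\Delta+O(1/D)\big)\mathbf 1.$$
Next, fold the first coordinate downwards at $D/4$ and then upwards at $-D/4$. The two folds together fix $[-D/4,D/4]$ and subtract $D$ on $[3D/4,\infty)$. For large $D$, they remove exactly the offset introduced above, and the state is within $\eta'$ of $Z+\nu\Delta\mathbf 1$.

*Step 3: undo the shear.* Apply $S_{-\Lambda}$. The result is within $3(1+2d\Lambda)\eta'$ of $X+\nu\Delta\mathbf 1$. Choose $\eta'$ small, and approximate Steps 2 and 3 by Lemma 13(c).

Every operation other than the folds preserves order. The folds act as a translation on each of the two groups of tokens. The groups were $2\rho$ apart in $Z$, so their relative order also survives if the broadcast in Step 2 is approximated accurately enough. ∎

**Lemma 16.** *Let $B\ge1$, $0<\delta\le\frac12$ and $\Delta=2B+5$. There is a finite set $\Gamma\subset(B+3,\infty)$ such that, for every $\eta>0$, some network in $\mathcal T_k^{1,1,1}$ preserves order on $Q_B$ and has the following property. Every run $Y$ on $X\in Q_B$ is of one of two types:*

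- *near: $J(X)\le\delta$ and $\|Y-X\|\le\delta$;*
- *far: there are $\bar Y\in\Gamma^{N\times d}\setminus\mathcal D$ and $\nu\in\{1,\dots,k\}$ with $\|Y-\bar Y\|\le\eta$ and $\|\bar Y-(X+\nu\Delta\mathbf 1)\|\le\delta$.*

*Proof.* Take $\sigma$ from Lemma 15 and put $\theta=\min\{\delta,\sigma/(4d)\}$. Let $\Theta=\theta\mathbb Z\cap[B+3,k\Delta+B+2]$, and let $\Gamma$ consist of the midpoints of consecutive points of $\Theta$. Apply Lemma 15 with accuracy $\theta/4$. Then apply Lemma 14 with all pairs $(c,t)$, $t\in\Theta$, threshold $\sigma/2$ and displacement $\theta/4$.

If $\nu\ge1$, every entry now lies in $[B+4,k\Delta+B+1]$, at distance at least $\rho$ from $\Theta$. Let $\bar Y$ be the matrix of the corresponding midpoints. It is within $\theta$ of $X+\nu\Delta\mathbf 1$, so $J(\bar Y)\ge\sigma-2d\theta>0$.

Finally, apply to each coordinate an increasing piecewise linear bijection that fixes $(-\infty,B+2]$ and squeezes each interval $[t+\rho,t+\theta-\rho]$ between consecutive points of $\Theta$ to within $\eta$ of its midpoint. This does not affect the runs with $\nu=0$. ∎

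### 4.4.3 Proof of Theorem 5

We need one more lemma, which writes the capped multiplicities into the tokens.

**Lemma 17.** *Let $0<\delta\le\frac12$, and let $\mathcal S$ be a finite set of inputs all of whose tokens have first coordinate above $B+3$. There is a program $C$ of width one such that:*

*(i) $\|C(Y)-Y\|\le\delta$ on $Q_{B+1}$;*

*(ii) for $Y\in\mathcal S$, all tokens of $C(Y)$ have first coordinate above $B+3$;*

*(iii) for $Y,Y'\in\mathcal S$, the equality $C(Y)_i=C(Y')_{i'}$ implies $(Y,i)\sim(Y',i')$.*

*Proof.* List the tokens occurring in $\mathcal S$ as $u_1,\dots,u_n$. We maintain (ii) and the following invariant: after $t$ steps, the current value at position $i$ determines $y_i$ and $n_{u_1}(Y),\dots,n_{u_t}(Y)$.

In step $t+1$, use Lemma 12(c) to relabel the finitely many current values injectively, while fixing $[-B-2,B+2]^d$. Send a value to a point $se_1$ with $s\in[B+5,B+5+\frac1{2k})$ if it originates from $u_{t+1}$. Otherwise use $s\in[B+4,B+4+\frac1{2k})$. Then
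$$\mu_{e_1}\in B+4+\tfrac1k\,n_{u_{t+1}}(Y)+[0,\tfrac1{2k}),$$
so $\mu_{e_1}$ determines $n_{u_{t+1}}(Y)$.

Broadcast $\gamma\mu_{e_1}e_1$ with $\gamma>0$ small. Distinct values remain distinct, and equal values remain equal only if they receive the same $\mu_{e_1}$. This extends the invariant. Taking $\gamma\le\delta/(n(B+2))$ in every step gives (i). ∎

**Theorem 5 (Restated).** *For $1\le k<N$, nonempty compact $K$ and continuous $f$, we have $\inf_{T\in\mathcal T_k^{h,m,r}}\operatorname{err}_K(T,f)=\max\{\omega_k(f,K),\beta_r(f,K)\}$.*

*Proof.* Abbreviate the defects to $\omega$ and $\beta$. We will use that, for every $U\subseteq\mathbb R^d$,
$$\min\{k,\#\{j:x_j\in U\}\}=\min\Big\{k,\sum_{u\in U}n_u(X)\Big\}.\tag{2}$$

**Lower bound.** On $\mathcal D$, an attention layer applies one linear map to all tokens, whichever keys it selects. By Lemma 12(b), every $T\in\mathcal T_k^{h,m,r}$ acts on $K\cap\mathcal D$ as a token-wise member of $\mathcal R_r$. Its error is therefore at least $\beta$.

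Now break ties lexicographically. No token value can be selected more than $k$ times, so the multiset selected by a query depends only on that query and the capped multiplicities. If $X$ and $X'$ have the same capped multiplicities, a layer therefore transforms the tokens of both by the same map $\mathbb R^d\to\mathbb R^d$. By (2), the outputs again have the same capped multiplicities. By induction, $(X,i)\sim(X',i')$ implies $T(X)_i=T(X')_{i'}$, so the error is at least $\omega$.

For the lowest-index rule, with $K$ permutation invariant and $f$ equivariant, reorder $X$ and $X'$ so that both begin with the same list, containing each $u$ exactly $n_u(X)$ times. Every later token has $k$ copies in this list and is never selected. Equal tokens receive equal outputs, so this situation persists through all layers, and the same conclusion follows.

**Upper bound.** It suffices to take $h=m=1$. Let $K\subseteq Q_B$ with $B\ge1$, and fix $\epsilon>0$. Choose $R\in\mathcal R_r$ with error at most $\beta+\epsilon$ on $K\cap\mathcal D$; if this set is empty, any $R$ will do.

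The relation $\sim$ is closed. To see this, apply (2) along convergent sequences of related pairs, with $U$ a small ball around a token of one of the limits. By compactness, there is $\delta\in(0,\frac12]$ such that, for all $X,X'\in K$:

- **(P1)** if $J(X)\le\delta$ and $\|y-x_i\|\le2\delta$, then $\|R(y)-f(X)_i\|\le\beta+2\epsilon$;
- **(P2)** if $\|Y-X\|\le\delta$, $\|Y'-X'\|\le\delta$ and $(Y,i)\sim(Y',i')$, then $\|f(X)_i-f(X')_{i'}\|\le2\omega+2\epsilon$.

Take $\Delta$ and $\Gamma$ from Lemma 16, and put $\mathcal S=\Gamma^{N\times d}$. For a $\sim$-class $\mathcal C$ of pairs $(\bar Y,i)$ with $\bar Y\in\mathcal S$, define
$$V_{\mathcal C}=\{f(X)_i:\ X\in K,\ (\bar Y,i)\in\mathcal C,\ \|\bar Y-(X+\nu\Delta\mathbf 1)\|\le\delta\text{ for some }\nu\in\{1,\dots,k\}\}.$$
Since $\Delta>2B+1$, the common token $\bar y_i$ of the class determines $\nu$. By (P2), applied to the matrices $\bar Y-\nu\Delta\mathbf 1$, the set $V_{\mathcal C}$ has diameter at most $2\omega+2\epsilon$. The centre $v_{\mathcal C}$ of its bounding box is thus within $\omega+\epsilon$ of all its points. If $V_{\mathcal C}$ is empty, put $v_{\mathcal C}=0$.

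Take $C$ from Lemma 17. By (ii), (iii) and Lemma 12(d), there is $\phi\in\mathcal R_r$ that is within $\epsilon$ of $R$ on $[-B-2,B+2]^d$ and sends $C(\bar Y)_i$ to $v_{\mathcal C}$ whenever $(\bar Y,i)\in\mathcal C$. The program $F=\phi\circ C$ is Lipschitz. Choose $\eta$ with $\eta\operatorname{Lip}(F)\le\epsilon$, and only now fix the network of Lemma 16.

Let $Y$ be a run of that network on $X\in K$.

- If the run is far, then $\|F(Y)-F(\bar Y)\|\le\epsilon$. Hence $\|F(Y)-f(X)\|\le\omega+2\epsilon$.
- If the run is near, then $\|C(Y)-X\|\le2\delta$. By (P1), $\|F(Y)-f(X)\|\le\beta+3\epsilon$.

All these runs lie in a bounded set, on which Lemma 13(c) approximates $F$ within $\epsilon$. The composed network lies in $\mathcal T_k^{1,1,r}$ and has error at most $\max\{\omega,\beta\}+4\epsilon$. ∎

### 4.4.4 Proof of Theorem 7

After quantisation, the second coordinate is free to serve as scratch space. The next lemma uses it to pull apart tokens that are arbitrarily close.

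**Lemma 18.** *Let $d,k\ge2$, $B'\ge H\ge1$, $\sigma>0$ and $0<\eta\le\frac12$. There are $\rho>0$ and a network in $\mathcal T_k^{1,1,1}$ whose runs $Y$ on $X\in Q_{B'}$ lie in $Q_{B'+1}$ and satisfy:*

*(i) if all $x_{i2}\le H-1$, then $\|Y-X\|\le\eta$;*

*(ii) if all $x_{i2}\ge H$, the $x_{i1}$ are pairwise distinct and at least $1$, and $J_1(X)\ge\sigma$, then $|y_{i1}-x_{i1}|\le\eta$ for all $i$, and any $k$ of the $y_{i1}$ span an interval of length at least $\rho$.*

*Proof.* The network is a sequence of *cuts*, numbered $l=0,1,2,\dots$. Cut $l$ has level $H_l=H-\frac12+2^{-l-1}$, a location $t$ and a size $\gamma>0$. It performs the following updates, which are available by Lemmas 12 and 13:

1. $x_{i2}\leftarrow\min\{x_{i2},H_l\}$;
2. $x_{i2}\leftarrow x_{i2}-|x_{i1}-t|$;
3. $x_{i2}\leftarrow x_{i2}+\gamma a_z(x_{i1})$, where $z_j=x_{j2}-H_l$;
4. $x_{i2}\leftarrow x_{i2}+|x_{i1}-t|+\gamma(x_{i1}-t)$;
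5. $x_{i1}\leftarrow x_{i1}+\gamma a_{z'}(x_{i2}-H_l)$, where $z'$ is the first column.

Updates 2–5 have net displacement $O(\gamma)$. We always take $\gamma$ small enough that this is at most $2^{-l-2}\eta$. In case (i), the clamp is then never active, and the claim follows. In case (ii), every clamp sets all second coordinates exactly to $H_l$, and the first coordinates move by at most $\eta$ in total.

Consider a cut in case (ii). Here $z_j=-|x_{j1}-t|$, and after update 4,
$$x_{i2}-H_l=\gamma u_i,\qquad u_i=x_{i1}-t+a_z(x_{i1}).$$
By Lemma 13(a), $u_i$ is strictly increasing in $x_{i1}$, and the shift in update 5 is nondecreasing in $u_i$. Write $s_1<\dots<s_N$ for the sorted first coordinates. No cut changes their order or decreases a difference $s_{j+1}-s_j$. In particular, $J_1\ge\sigma$ throughout.

Put $w_j=s_{j+k-1}-s_j$. Suppose that the $k$ values nearest to $t$ are $s_j,\dots,s_{j+k-1}$, and that they all exceed $t$. Then $t-a_z(x_{i1})$ is an average of these values with positive weights. As $k\ge2$, it lies strictly between $s_j$ and $s_{j+k-1}$. So $u$ is negative at $s_j$ and positive at $s_{j+k-1}$, and the cut increases $w_j$ by at least $\gamma\sigma$.

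We group the cuts into stages $j=1,\dots,N-k+1$, where stage $j$ ensures $w_j\ge\rho_j$ for a constant $\rho_j>0$. Put $g=1$ for $j=1$, and $g=\rho_{j-1}/2$ otherwise. Stage $j$ has one cut at each $t\in\frac g8\mathbb Z\cap[-B'-2,B'+2]$. Their sizes are so small that the first coordinates move by at most $g/20$ during the stage.

If $w_j\ge g/10$ at the start of the stage, this remains true. Otherwise, for $j>1$, we have $s_j-s_{j-1}\ge w_{j-1}-w_j\ge g$. Some location $t$ of the stage lies in $[s_j-g/4,s_j-g/8]$. When its cut is applied, the values $s_j,\dots,s_{j+k-1}$ lie in $(t,t+0.4g]$, while $s_{j-1}$, if it exists, is at most $t-0.7g$. The previous paragraph therefore applies.

We may thus take $\rho_j=\min\{g/10,\sigma\gamma_{\min}\}$, where $\gamma_{\min}$ is the smallest size in the stage. Put $\rho=\min_j\rho_j$. ∎

**Theorem 7 (Restated).** *For $d\ge2$, $2\le k<N$ and continuous equivariant $f$ on $Q_B$, the best $L^\infty$ error of $\mathcal T_k^{h,m,r}$ is $\beta=\beta_r(f,Q_B)$.*

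*Proof.* **Lower bound.** Each head returns a convex combination of its values. Hence, as $X'\to X\in\mathcal D$, all runs of $T$ on $X'$ converge to $T(X)$. The essential supremum of the error is therefore at least its maximum on $Q_B\cap\mathcal D$, which is at least $\beta$.

**Upper bound.** Fix $\epsilon>0$. Choose $R$ and $\delta$ satisfying (P1) for $K=Q_B$, and such that $\|f(X)-f(X')\|\le\epsilon$ whenever $\|X-X'\|\le2\delta$. Let $X\in Q_B$ have pairwise distinct first coordinates.

Apply Lemma 16, with $\eta$ so small that the closed $\eta$-neighbourhoods of the points of $\Gamma$ are disjoint and lie above $B+3$. As in the proof of Theorem 5, a token $\bar y_i$ determines $\nu$. There is thus a map $\pi:\Gamma^d\to[-B,B]^d$ with $\|\pi(\bar y_i)-x_i\|\le2\delta$ in every far run.

Next, for $c=2,\dots,d$, add to the first coordinate a nonnegative piecewise linear function of coordinate $c$. Let this function vanish on $(-\infty,B+2]$ and be constant on each of the neighbourhoods above. With sufficiently spread constants, tokens near $v\in\Gamma^d$ receive a first coordinate in a closed interval $I_v\subset(B+3,\infty)$, and these intervals are pairwise disjoint.

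Near runs are unchanged. In a far run, the first coordinates are pairwise distinct: tokens with the same $v$ received the same offset, and Lemma 16 preserved order. They occupy at least two of the intervals, because $\bar Y\notin\mathcal D$. By compactness, $J_1\ge\sigma$ for a fixed $\sigma>0$.

Apply Lemma 18 with $H=B+2$ and a bound $B'\ge H$ for all current states. Take its accuracy at most $\delta$, and so small that the correspondingly enlarged closed intervals $I'_v$ remain disjoint and above $B+2$. Near runs end in $Q_{B+2}$, within $2\delta$ of $X$. Far runs end in the compact set $K'$ of those $Y\in Q_{B'+1}$ whose first coordinates lie in $\bigcup_vI'_v$, with any $k$ of them spanning a length of at least $\rho$.

Define $f'$ on $Q_{B+2}\cup K'$ as follows. On $Q_{B+2}$, put $f'(Y)_i=R(y_i)$. On $K'$, put $f'(Y)=f(\pi(v_1),\dots,\pi(v_N))$, where $y_{i1}\in I'_{v_i}$. This map is continuous and equivariant. The two parts of its domain share no token, and no token occurs $k$ times in an element of $K'$. Both defects of $f'$ therefore vanish.

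By Theorem 5, some member of $\mathcal T_k^{1,1,r}$ approximates $f'$ within $\epsilon$. The composed network has error at most $\beta+3\epsilon$ on near runs and at most $2\epsilon$ on far runs. The excluded inputs form a null set. ∎

### 4.4.5 Proofs of the Corollaries

Suppose that $X$ and $X'$ have the same capped multiplicities but are not permutations of each other. Some token $u$ then occurs more often in $X$, and some other token $u'$ occurs more often in $X'$. Consequently:

> **(†)** Both $u$ and $u'$ occur at least $k$ times in each input, each input contains a token more than $k$ times, and $N>2k$.

*Proof of Corollary 6.* In both cases, (†) shows that related inputs in $K$ are permutations of each other. Equivariance then gives $\omega_k=0$. In (a), $K\cap\mathcal D=\emptyset$ because $k<N$. In (b), $\beta_r\to0$. Apply Theorem 5. ∎

*Proof of Corollary 8.* Let the support of $f$ lie in the interior of $Q_B$, and put $F=\sup\|f\|$. Partition $[-B,B]^d$ into small equal cubes, and shrink each slightly to a concentric closed cube. Let $K_0$ be the set of inputs whose tokens lie in $N$ different shrunken cubes, and let $\bar X$ be the matrix of their centres. We can arrange that $\operatorname{vol}(Q_B\setminus K_0)<\epsilon$ and that $\|f(X)-f(\bar X)\|<\epsilon$ on $K_0$.

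List the distinct rows of the matrices $f(\bar X)$ as $v_1,\dots,v_n$. Define $\hat f(X)_i=le_1$ if $X\in K_0$ and $f(\bar X)_i=v_l$, and put $\hat f=0$ on $\partial Q_B$. Both defects of $\hat f$ on $K_0\cup\partial Q_B$ vanish. By Lemma 12(c), some $\phi\in\mathcal R_1$ sends $e_1/2$ to $0$ and each $le_1$ to $v_l$. Let $T$ perform these steps:

1. clamp all entries to $[-B,B]$;
2. approximate $\hat f$ within $\eta<\frac12$, using Theorem 5;
3. clamp the first coordinate to $[\frac12,\infty)$ and the other coordinates to $\{0\}$;
4. apply $\phi$ to every token, and clamp all entries to $[-F,F]$.

Then $T=0=f$ outside $Q_B$, and $\|T\|\le F$ everywhere. For small $\eta$, we have $\|T-f\|\le2\epsilon$ on $K_0$. Hence
$$\int\|T-f\|_p^p\le Nd\,\big((2\epsilon)^p\operatorname{vol}(Q_B)+(2F)^p\epsilon\big),$$
which tends to zero with $\epsilon$. ∎

*Proof of Corollary 9.* Let $B\ge1$ bound all entries in $K$, and let row $i$ of $M$ be $3iBe_1$. After adding $M$, the first coordinate of a token determines its position. The shifted domain misses $\mathcal D$, and on it $(Y,i)\sim(Y',i')$ forces $Y=Y'$ and $i=i'$. Both defects vanish, so Theorem 5 applies in dimension $d+N$. ∎

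*Proof of Corollary 10.* The map $g$ is continuous and equivariant. On bounded parts of $\mathcal D$, it acts as a token-wise member of $\mathcal R_r$, so $\beta_r=0$. Part (a) follows from Theorem 7, and part (b) from Theorem 5 and (†).

For (c), take $g(X)=X+\big(\frac1N\sum_jx_{j1}\big)e_1$, which is a block with $W_Q=0$. By (†), related inputs that are not permutations of each other share at least $2k$ tokens. Their means therefore differ by at most $(N-2k)/N$. Equality holds for the tokens $0$ and $e_1$ with multiplicities $(k,N-k)$ and $(N-k,k)$. Hence $\omega_k=\frac12-\frac kN$, and Theorem 5 applies. ∎

### 4.4.6 Proof of Proposition 11

Maps that wrap a circle around itself are a known source of width lower bounds; see [13] and the argument of Hwang described there. We use a $p$-fold wrap, and show that a single layer must merge all $p$ sheets.

For $n\ge2$, identify $\mathbb R^n$ with $\mathbb C\times\mathbb R^{n-2}$ and put $F_p(z,w)=(z^p,w)$. In this subsection, $|\cdot|$ is the Euclidean norm and $B(x,\lambda)$ is an open ball.

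We use the homotopy invariance of the Brouwer degree and its constancy on components of the complement of the boundary image. We also use Borsuk's theorem: an odd continuous map of a ball centred at $0$, with no zeros on the boundary, has odd degree at $0$ [22].

**Lemma 19.** *For every prime $p$, there is $\epsilon_p>0$ with the following property. If $L_1,\dots,L_s:\mathbb R^n\to\mathbb R^n$ are continuous and $L_s\circ\dots\circ L_1$ is within $\epsilon_p$ of $F_p$ on $B(0,2)$, then some $L_t$ has a fibre with at least $p$ connected components.*

*Proof.* Let $\xi$ rotate $z$ by $2\pi/p$, and let $U_a$ be the open $a$-neighbourhood of the circle $\{(z,0):|z|=1\}$. Fix $\lambda<1/10$ such that $|\xi^jx-x|>10\lambda$ on $\overline{U_{3\lambda}}$ for all $j\not\equiv0\pmod p$. Put $G_t=L_t\circ\dots\circ L_1$ and $G_0=\mathrm{id}$.

The fibres of $F_p$ are the $\xi$-orbits. By compactness, for small $\epsilon_p$ and every $t$:

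> **(∗)** If $x,x'\in\overline{U_{3\lambda}}$ and $G_t(x)=G_t(x')$, then $|x'-\xi^jx|<\lambda/10$ for one $j$, and $|x'-\xi^ix|>9\lambda$ for all $i\not\equiv j$.

In that case, call $x'$ a *$j$-partner* of $x$ at time $t$.

For $x\in U_{2\lambda}$, $|u|=\lambda$ and $\tau\in[0,1]$, (∗) gives $G_t(x+u)\ne G_t(x-\tau u)$. At $\tau=1$ the difference is odd in $u$. So $G_t$ has odd degree on $B(x,\lambda)$ at $G_t(x)$, and:

> **(∗∗)** $G_t(B(x,\lambda))$ contains the component of $G_t(x)$ in $\mathbb R^n\setminus G_t(\partial B(x,\lambda))$.

Suppose that $x\in U_\lambda$ has a $j$-partner $x'$ at time $t$. By (∗), the connected set $G_t(B(x,\lambda/2))$ avoids $G_t(\partial B(x',\lambda))$. By (∗∗) and (∗), every point of $B(x,\lambda/2)$ then has a $j$-partner. Since $U_\lambda$ is connected, either all or none of its points have a $j$-partner at time $t$.

Let $x_0$ lie on the circle. The map $F_p$ is injective on $\overline{B(\xi x_0,\lambda)}$, so it has nonzero degree there at $F_p(x_0)$. For small $\epsilon_p$, this persists for $G_s$ at $G_s(x_0)$, and $x_0$ has a $1$-partner at time $s$. Let $t\ge1$ be the first time at which some point of $U_\lambda$ has a $j$-partner with $j\not\equiv0$.

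Choose $x_{l+1}$ to be a $j$-partner of $x_l$ at time $t$. By (∗), each $x_l$ is within $\lambda/10$ of $\xi^{lj}x_0$, so the process continues. As $p$ is prime, $x_0,\dots,x_{p-1}$ lie near $p$ different points of the orbit.

The points $G_{t-1}(x_l)$ lie in one fibre of $L_t$. By (∗), this fibre avoids every set $G_{t-1}(\partial B(x_l,\lambda))$. If two of these points lay in one component of the fibre, (∗∗) would give some $x_l$ an $i$-partner with $i\not\equiv0$ at time $t-1$. This contradicts the choice of $t$. ∎

*Proof of Proposition 11.* For fixed dimensions and fixed $h,m,r$, a full-attention block is definable in the real exponential field, jointly in its input and its parameters. This structure is o-minimal [23]. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components [24, Chapter 3]. The fibres of all such blocks therefore have at most $\kappa$ components, for some finite $\kappa$. The same holds for the layers (1) with fixed $r$.

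Given a closed ball $\mathcal B\subset\mathbb R^n$, choose disjoint closed balls in its interior, one for each prime $p$. In the $p$-th ball, place a continuous bump of size at most $1/p$ that equals $F_p$ on a smaller ball, up to invertible affine changes of input and output. Let $g$ be the sum of these bumps. It is continuous and supported in $\mathcal B$.

Invertible affine changes can be absorbed into the first and last layers without altering the number of components of their fibres. Apply Lemma 19 with $p>\kappa$. It shows that compositions of the layers above, of any depth and after any translation of the input, stay a fixed positive distance from $g$ on its support.

For (a), take $n=Nd$ and a ball $K=\mathcal B$ whose images under the row permutations are pairwise disjoint. Extend $g$ equivariantly. For (b), do the same with $n=N(d+N)$ and the action $(X,A)\mapsto(PX,PAP^\top)$; the matrix $M$ only translates the input. For (c), take $n=d$ and $\mathcal B\subset[-1,1]^d$. Put $f(X)_i=g(x_i)\prod_j\chi(x_j)$, where $\chi$ is a continuous, compactly supported function equal to $1$ on $[-1,1]^d$. ∎

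# 5 | Conclusion

For $k<N$ and unbounded depth, the uniform error of k-MIP Transformers has exactly two sources: multiplicities above $k$, and the limits of the token-wise network on constant sequences. On compact sets where neither arises, one head of size one and one neuron per block approximate every continuous equivariant map. The top-$k$ discontinuity is what makes this possible, since full attention with a fixed block size cannot do the same.

## 5.1 Limitations

**Depth and precision.** The constructions use many layers and very small weights. We prove no useful size bounds and make no claims about training. Theorem 7 in particular depends on exact arithmetic.

**The model.** We select exactly $k$ keys and omit normalisation. Variants that retain all tied keys are not covered. Corollary 9 still uses the adjacency rows and a positional matrix, as [1] does.

## 5.2 Future Work

Theorem 7 leaves the cases $d=1$ and $k=1$ open. The diagonal defect reduces one part of the problem to residual networks, but we do not evaluate it in general. It would also be useful to know how the counting defect changes when the message-passing branch of the k-MIP Graph Transformer is active.
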